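\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{\textsc{Theorem}}
\newtheorem{proposition}{\textsc{Proposition}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eproof}{\hfill$\blacksquare$}

\begin{document}

\title{\textbf{Two Regimes from Two Limits}\\
A Short Proof of the Golub--Livne Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the network formation game of Golub and Livne with a common cost coefficient, expected degrees in the positive symmetric equilibrium converge when the value of friends of friends is below that coefficient, and grow as $\sqrt n$ when it is above. We prove this theorem, with its exact constants and under its original assumptions, by evaluating one decreasing function at $t/n$ and at $t/\sqrt n$. The same method gives the efficient common linking probability and the degree at the threshold. For finitely many private cost types and product linking probabilities, we prove the transition with a corrected constant, and show that equilibrium above the threshold need not be asymptotically unique.
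\end{abstract}

\newpage

A small rise in the value of indirect contacts can reshape a large social network. \citet{GL}, henceforth GL, show this in a game where $n$ agents choose how much to socialize. An agent earns $v_1$ per friend and $v_2$ per friend of a friend, and pays a quadratic cost with coefficient $c$. Their main result, Theorem 2 of their paper, says that the equilibrium expected number of friends tends to $v_1/(c-v_2)$ if $v_2<c$, and is asymptotic to $\sqrt{n\log(v_2/c)}$ if $v_2>c$. How much analysis does it take to find so sharp a transition? We show that two elementary limits are enough.

Equilibrium equates $c$ with a ratio $R_n(p)$: the marginal benefit of an expected friend, divided by the expected number of friends, when all links have probability $p$. This ratio is decreasing by inspection. Its value at any trial probability therefore tells us on which side the equilibrium lies. We try $p=t/n$ and $p=t/\sqrt n$ and let $n$ grow. Table \ref{tab:limits} contains the entire asymptotic calculation.

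\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & Low intensity & High intensity\\
\midrule
Trial probability $p$ & $t/n$ & $t/\sqrt n$\\
Limit of $R_n(p)$ & $v_2+v_1/t$ & $v_2e^{-t^2}$\\
The limit crosses $c$ when & $v_2<c$ & $v_2>c$\\
Crossing point $t^*$ & $v_1/(c-v_2)$ & $\sqrt{\log(v_2/c)}$\\
\bottomrule
\end{tabular}
\caption{The two limits. The first takes every value above $v_2$, and the second every positive value below $v_2$.}
\label{tab:limits}
\end{table}

The main contribution is this proof of GL's theorem. It consists of the first two proofs in the appendix, which start from the definition of the game and also establish existence and uniqueness of the equilibrium. They use only one-variable calculus, and nothing else in this paper is needed for them.

The remaining results concern the companion statements in GL. The planner's problem and the boundary case $v_2=c$ follow by the same method. The version with private costs needs a separate argument. Two of its assertions are false as printed, so we prove a corrected statement and give counterexamples.

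Section 1 places the argument in the literature, and Section 2 defines the game. Section 3 treats a common cost and contains the main theorem. Section 4 treats private costs. Section 5 covers the boundary case and multiplicity, and Section 6 closes the paper. Theorems 1--5 carry the numbers of their counterparts in GL, and their proofs are collected in the appendix.

\section{Related Literature}

In the models of \citet{JW} and \citet{BG}, agents choose their links directly. GL, building on the socializing model of \citet{CCZ}, let agents choose efforts that determine linking probabilities. Their equilibria are random graphs of the kinds studied by \citet{ER} and \citet{CL}. Later strategic models of random networks include \citet{Das} and \citet{ABH}. A subsequent working paper, \citet{GLb}, describes a different game, in which sparse and dense equilibria can coexist. We do not treat these other models.

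The closest work is GL's own proof, which is the only earlier proof of the theorem that we know. It first excludes a corner equilibrium for large $n$, and then shows by contradiction that the equilibrium probability tends to zero. It goes on to examine subsequential limits in three cases of decay, the first of which splits into three more. The model, the theorem and the ratio $R_n$ are theirs. They also prove that $R_n$ is decreasing, by computing its derivative, and deduce uniqueness. Their asymptotic argument does not otherwise exploit that fact. Our observation is that monotonicity can replace both preliminary steps, the subsequences and the classification of decay rates.

Trapping the root of a monotone function between two trial points is a standard device. In statistics it is used to prove consistency of estimators; see \citet[Lemma 5.10]{vdV}. For private costs, our existence proof completes a fixed-point argument that GL outline. Our bound on degrees uses Chebyshev's inequality for oppositely ordered variables at finite $n$, where GL's Lemma 1 applies a related correlation argument in the limit.

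\section{The Environment}

\paragraph{Basics} Each of $n\ge3$ agents picks an intensity $x_i\in[0,1]$. The link between $i$ and $j$ has probability $p_{ij}=\phi(x_i,x_j)$. The function $\phi:[0,1]^2\to[0,1]$ is continuous, symmetric, and strictly increasing in each argument on $(0,1]^2$, with $\phi(0,0)=0$ and $\phi(1,1)=1$.

\paragraph{Timing} Intensities are chosen simultaneously. Links are then drawn independently.

\paragraph{Preferences} An agent's \emph{friends} are the agents at distance one from her in the realized network, and her \emph{friends of friends} are those at distance exactly two. Given constants $v_1>v_2\ge0$ and $c>0$, which do not vary with $n$, her utility is
\[
u_i=\Ex\big[v_1\cdot\#\text{friends}+v_2\cdot\#\text{friends of friends}\big]
-\frac c2\Big(\sum_{j\ne i}p_{ij}\Big)^2 .
\]

\paragraph{Comments on the Modeling Assumptions} These are GL's assumptions; in particular, $\phi$ need not be differentiable. By continuity, $x\mapsto\phi(x,x)$ is an increasing bijection of $[0,1]$, and $\phi(\cdot,x)$ is strictly increasing on all of $[0,1]$ when $x>0$.

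\section{Homogeneous Agents}

\subsection{Equilibrium}

A \emph{positive symmetric equilibrium} is a Nash equilibrium in which everyone plays the same $x>0$. We write $p^*=\phi(x,x)$ for its linking probability and $F^*=(n-1)p^*$ for the expected number of friends. For a trial probability $p\in(0,1]$, put
\[
F=(n-1)p,\qquad \theta=(1-p)(1-p^2)^{n-3},
\]
and
\begin{equation}\label{eq:R}
R_n(p)=\frac{v_1-v_2}{F}+v_2\,\theta\Big(1+\frac1F\Big).
\end{equation}

\begin{theorem}\label{thm:exist}
For every $n\ge3$ there is exactly one positive symmetric equilibrium, and it is strict. For $p\in(0,1)$,
\begin{equation}\label{eq:test}
R_n(p)>c\ \Longrightarrow\ p<p^*,\qquad\qquad
R_n(p)<c\ \Longrightarrow\ p>p^*.
\end{equation}
\end{theorem}

In words, the equilibrium lies above any common level at which an agent would like to socialize more, and below any at which she would like to socialize less.

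\subsection{Asymptotic Results}

We now state the main theorem.

\begin{theorem}[Golub and Livne]\label{thm:main}
Let $n\to\infty$.
\begin{enumerate}
\item If $v_2<c$, then $p^*$ has exact order $1/n$, and $F^*\to v_1/(c-v_2)$.
\item If $v_2>c$, then $p^*$ has exact order $1/\sqrt n$, and $F^*/\sqrt n\to\sqrt{\log(v_2/c)}$.
\end{enumerate}
\end{theorem}

The factor $\theta$ explains the two regimes. It is the probability that a given contact of a new friend is not already within two steps by some other route. At $p=t/n$ such overlap is negligible, so a new friend is worth about $v_1+v_2t$, against a marginal cost of about $ct$. If $v_2>c$, the cost never catches up at this scale. Socializing then rises until overlap reduces the value $v_2\theta$ of an indirect contact to about $c$. That happens at the scale $1/\sqrt n$.

\subsection{Efficient Symmetric Socializing}

Suppose that a planner picks a common intensity to maximize total utility. She also counts the indirect contacts that an agent creates for others. This adds one decreasing term to $R_n$, and doubles $v_2$ in both limits of Table \ref{tab:limits}.

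\begin{theorem}[Golub and Livne]\label{thm:eff}
The planner has a unique optimal linking probability $\hat p$. It satisfies $\hat p\ge p^*$, strictly if $v_2>0$ and $p^*<1$.\footnote{GL assert the strict inequality without these two conditions. If either fails, the proof gives $\hat p=p^*$.} Let $\hat F=(n-1)\hat p$ and let $n\to\infty$.
\begin{enumerate}
\item If $v_2<c/2$, then $\hat F\to v_1/(c-2v_2)$.
\item If $v_2>c/2$, then $\hat F/\sqrt n\to\sqrt{\log(2v_2/c)}$, and each agent's utility tends to infinity.
\end{enumerate}
\end{theorem}

\section{Heterogeneous Agents}

Following GL, now take $\phi(x,y)=xy$ and let costs be private and independent. An agent has cost coefficient $c_h>0$ with probability $\pi_h>0$, for $h=1,\dots,m$, and this distribution does not vary with $n$. She maximizes her utility in expectation over the types of the others. Let $s_h=1/c_h$, let $S$ be its value for a random type, and set
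\[
\tau=\Ex[S]/\Ex[S^2].
\]
A positive symmetric equilibrium assigns an intensity $x_h>0$ to each type. Write $F_h$ for the expected number of friends of type $h$.

\begin{theorem}\label{thm:hetexist}
In the private-cost game, a positive symmetric equilibrium exists for every $n\ge3$, and every such equilibrium is strict.
\end{theorem}

\begin{theorem}\label{thm:het}
In the private-cost game, take any sequence of positive symmetric equilibria with $n\to\infty$.
\begin{enumerate}
\item If $v_2<\tau$, all linking probabilities have exact order $1/n$, and
\[
F_h\to\frac{s_hv_1\,\Ex[S]}{\Ex[S]-v_2\Ex[S^2]}.
\]
\item If $v_2>\tau$, all linking probabilities have exact order $1/\sqrt n$, and each $F_h$ has exact order $\sqrt n$. Every limit point of $(F_h/\sqrt n)_h$ has the form $\big(\xi_h\Ex[\xi]/\sqrt{\Ex[\xi^2]}\big)_h$ for a positive solution of the following system, which does not involve $v_1$:
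\begin{equation}\label{eq:system}
c_h=\Gamma_h(\xi):=\frac{v_2\,\Ex[\xi^2]\,\Ex[\xi e^{-\xi_h\xi}]}{\xi_h\,\Ex[\xi]^2},
\qquad h=1,\dots,m.
\end{equation}
Inside an expectation, $\xi$ equals $\xi_k$ with probability $\pi_k$.
\end{enumerate}
\end{theorem}

The threshold, the rates and, up to a change of variables, the system \eqref{eq:system} are due to GL. Our statement departs from theirs in two ways. First, their limit in part 1 lacks the factor $\Ex[S]$ in the numerator. With a single type it would equal $cv_1/(c-v_2)$, which contradicts Theorem \ref{thm:main} unless $c=1$. Second, they assert asymptotic uniqueness in both regimes. Part 1 gives it below the threshold, but Proposition \ref{prop:mult} shows that it can fail above.

\section{Extensions}

\subsection{Behavior at the Threshold}

GL's main theorem leaves out the case $v_2=c$. A third trial scale, $p=tn^{-2/3}$, settles it.

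\begin{proposition}\label{prop:crit}
With a common cost and $v_2=c$, we have $F^*/n^{1/3}\to(v_1/c)^{1/3}$.
\end{proposition}

\subsection{Multiple Equilibria with Private Costs}

Multiplicity can arise when a rare and very sociable type is mixed with an ordinary type and a nearly inactive one.

\begin{proposition}\label{prop:mult}
Fix $v_1>v_2>0$. Consider the private-cost game with
\[
(\pi_1,\pi_2,\pi_3)=\Big(\frac{1-\varepsilon^2}2,\frac{1-\varepsilon^2}2,\varepsilon^2\Big),
\qquad (c_1,c_2,c_3)=v_2\,(\varepsilon^{-2},1,9\varepsilon^3).
\]
For each sufficiently small $\varepsilon>0$ we have $v_2>\tau$, and for all large $n$ there are two positive symmetric equilibria, one with $F_3/F_2<1/(2\varepsilon)$ and one with $F_3/F_2>3/(4\varepsilon)$.
\end{proposition}

\section{Concluding Remarks}

With a common cost, the equilibrium never has to be followed as $n$ grows. It is enough to ask whether an agent wants to socialize more or less at explicit trial probabilities. Private costs preserve the two growth rates but not uniqueness. We leave open which cost distributions give \eqref{eq:system} a single solution.

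\section*{Appendix}

\paragraph{Proof of Theorem \ref{thm:exist}} Let agent $i$ play $y$ while all others play $x>0$, and put $q=\phi(y,x)$ and $p=\phi(x,x)$. The direct link and the $n-2$ two-step paths from $i$ to a given agent share no links, so all are absent with probability $(1-q)(1-pq)^{n-2}$. Hence $u_i/(n-1)$ equals
\[
U(q,p)=(v_1-v_2)q+v_2\big[1-(1-q)(1-pq)^{n-2}\big]-\tfrac c2(n-1)q^2,
\]
and
\[
\partial_qU=v_1-v_2+v_2(1-pq)^{n-3}\big[1-pq+(n-2)p(1-q)\big]-c(n-1)q .
\]
The factors multiplying $v_2$ in the product are nonnegative and nonincreasing in $q$. So $U$ is strictly concave in $q$, and as $q$ is continuous and strictly increasing in $y$, the best response is unique. At $q=p$ the last bracket is $(1-p)(1+F)$, which gives
\[
\partial_qU(p,p)=F\,\big(R_n(p)-c\big).
\]
Thus $x\in(0,1)$ is an equilibrium exactly when $R_n(p)=c$, and $x=1$ is one exactly when $R_n(1)\ge c$.

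In \eqref{eq:R}, the first term decreases strictly from $+\infty$, and the second is a product of nonnegative nonincreasing factors. So the continuous function $R_n$ decreases strictly from $+\infty$. Either it crosses $c$ at a single point of $(0,1)$, which is then $p^*$, or $R_n(1)\ge c$ and $p^*=1$. In both cases \eqref{eq:test} holds. \eproof

\paragraph{Proof of Theorem \ref{thm:main}} Fix $t>0$. At $p=t/n$ we have $F\to t$ and $\theta\to1$. At $p=t/\sqrt n$ we have $F\to\infty$ and $\theta\to e^{-t^2}$. By \eqref{eq:R},
\[
R_n(t/n)\to v_2+\frac{v_1}t,\qquad\qquad R_n(t/\sqrt n)\to v_2e^{-t^2}.
\]
If $v_2<c$, put $\lambda_n=n$ and $t^*=v_1/(c-v_2)$. If $v_2>c$, put $\lambda_n=\sqrt n$ and $t^*=\sqrt{\log(v_2/c)}$. Either way, the limit of $R_n(t/\lambda_n)$ is strictly decreasing in $t$ and equals $c$ at $t^*$. So whenever $0<t<t^*<t'$, we have $R_n(t/\lambda_n)>c>R_n(t'/\lambda_n)$ for large $n$, and \eqref{eq:test} gives $t<\lambda_np^*<t'$. Hence $\lambda_np^*\to t^*$, which is the theorem because $F^*=(n-1)p^*$. \eproof

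\paragraph{Proof of Theorem \ref{thm:eff}} The planner maximizes $U(p,p)$ over $[0,1]$. The derivative of $U$ in its second argument, at $q=p$, is $v_2(n-2)p\,\theta$. Therefore
\[
\frac{d}{dp}U(p,p)=F\,\big(\hat R_n(p)-c\big),\qquad
\hat R_n=R_n+\frac{n-2}{n-1}\,v_2\theta .
\]
Like $R_n$, the function $\hat R_n$ decreases strictly from $+\infty$. So $\hat p$ is unique, and \eqref{eq:test} holds for $\hat R_n$ and $\hat p$. The comparison with $p^*$ follows because $\hat R_n\ge R_n$, strictly on $(0,1)$ when $v_2>0$. The two limits are now $2v_2+v_1/t$ and $2v_2e^{-t^2}$, so the preceding proof applies with $2v_2$ in place of $v_2$. Finally, if $L=\log(2v_2/c)>0$, then $n\hat p^2\to L$ and
\[
U(\hat p,\hat p)\to v_2(1-e^{-L})-\tfrac c2L=\tfrac c2(e^L-1-L)>0 .
\]
Thus the utility $(n-1)U(\hat p,\hat p)$ tends to infinity. \eproof

\paragraph{Proof of Theorem \ref{thm:hetexist}} Let the others use $x\in(0,1]^m$, and let $X$ be the intensity of a random type. Put
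\[
a=\Ex[X],\qquad b=\Ex[X^2],\qquad N=(n-2)b,\qquad D=b+(n-2)a^2 .
\]
Suppose an agent of type $h$ plays $y$. Given the intensity $X$ of a target, the direct link to it has probability $yX$, each two-step path has probability $ybX$, and these events are independent. Her expected utility divided by $n-1$ is therefore
\[
(v_1-v_2)ay+v_2\Ex\big[1-(1-yX)(1-ybX)^{n-2}\big]-\tfrac12c_hDy^2 .
\]
Its derivative is $B(y)-c_hDy$, where
\[
B(y)=(v_1-v_2)a+v_2\Ex\big[X(1-ybX)^{n-2}\big]
+v_2N\,\Ex\big[X(1-yX)(1-ybX)^{n-3}\big].
\]
The function $B$ is positive and nonincreasing on $[0,1]$. So the best response is positive and unique, and hence continuous in $x$. It either equals $1$ or satisfies
\[
y=s_hB(y)/D\ge s_h(v_1-v_2)/(n-1),
\]
since $D\le(n-1)a$. Best responses thus have a lower bound $\delta>0$ that does not depend on $x$. By Brouwer's theorem, a continuous self-map of a nonempty compact convex subset of $\mathbb R^m$ has a fixed point. Apply this to the best-response map on $[\delta,1]^m$. \eproof

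\paragraph{Proof of Theorem \ref{thm:het}} Keep the notation above and let $z=\max_hx_h$. Write $f\asymp g$ if $f/g$ stays between two positive constants. As all $\pi_h$ are positive, $a\asymp z$, $b\asymp z^2$ and $N\asymp D\asymp nz^2$. Moreover $\kappa=(n-2)a^2/D$ is at most $1$ and tends to $1$.

An agent gains at most $v_1$ from each other agent and can secure zero by playing $0$. So $c_hDx_h^2\le2v_1$ for every $h$, and $nz^4=O(1)$. For large $n$ all intensities are therefore interior, and $x_h=s_hB(x_h)/D$. Put $w_h=B(x_h)/B(0)$, and let $W$ be its value for a random type. Comparing $B(x_h)$ with $B(0)=a(v_1+v_2N)$ term by term gives
\begin{equation}\label{eq:w}
(1-z^2)(1-z^4)^n\le w_h\le1 .
\end{equation}
Now substitute $X=SW\,B(0)/D$ into $F_h=(n-1)ax_h$ and into $N=(n-2)a\,\Ex[X^2]/\Ex[X]$. This yields
\begin{equation}\label{eq:moment}
F_h=(1+o(1))\,s_hw_h(v_1+v_2N),\qquad
\frac N{v_1+v_2N}=\kappa\,\frac{\Ex[S^2W^2]}{\Ex[SW]} .
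\end{equation}
The linking probabilities are $x_hx_k=F_hF_k/\big((n-1)\sum_j\pi_jF_j\big)$, so their orders will follow from those of the degrees.

\emph{Part 1.} Since $s_h=Dx_h/B(x_h)$ and $B$ is nonincreasing, a type with larger $s_h$ has larger $x_h$ and weakly smaller $w_h$. If $(S',W')$ is an independent copy of $(S,W)$, then
\[
0\ge\tfrac12\Ex\big[SS'(S-S')(W-W')\big]=\Ex[S^2W]\,\Ex[S]-\Ex[S^2]\,\Ex[SW].
\]
As $W\le1$ and $\kappa\le1$, \eqref{eq:moment} gives $\tau N\le v_1+v_2N$. For $v_2<\tau$ this bounds $N$. Then $z^2=O(1/n)$, and $w_h\to1$ by \eqref{eq:w}. Now \eqref{eq:moment} gives $N\to v_1/(\tau-v_2)$ and $F_h\to s_hv_1\tau/(\tau-v_2)$, which is the stated limit.

\emph{Part 2.} Let $v_2>\tau$. If $nz^4\to0$ along a subsequence, then \eqref{eq:w} and \eqref{eq:moment} give $N/(v_1+v_2N)\to1/\tau$ along it. This is impossible, because that ratio is below $1/v_2<1/\tau$. Hence $nz^4\asymp1$. It follows in turn that $N\asymp\sqrt n$, $w_h\asymp1$, $F_h\asymp\sqrt n$ and $x_h\asymp n^{-1/4}$.

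To identify the limit points, put $\xi_h=\sqrt N\,x_h$. For any positive profile, whether or not it is an equilibrium, this change of variables is inverted by $N=\sqrt{(n-2)\Ex[\xi^2]}$ and $x_h=\xi_h/\sqrt N$. It turns $x_hbX$ into $\xi_h\xi/(n-2)$. So, uniformly for $\xi$ in compact subsets of $(0,\infty)^m$,
\begin{equation}\label{eq:uniform}
\frac{B(x_h)}{\sqrt N}\to v_2\Ex[\xi e^{-\xi_h\xi}],\qquad
\frac{Dx_h}{\sqrt N}\to\frac{\xi_h\Ex[\xi]^2}{\Ex[\xi^2]},\qquad
\frac{B(x_h)}{Dx_h}\to\Gamma_h(\xi).
\end{equation}
In equilibrium $\xi_h\asymp1$, the last ratio equals $c_h$, and $F_h=(n-1)\xi_h\Ex[\xi]/N$. Passing to a subsequence on which $\xi$ converges completes the proof. \eproof

\paragraph{Proof of Proposition \ref{prop:crit}} When $v_2=c$, we have $R_n(p)-c=(v_1-c+c\theta)/F-c(1-\theta)$. At $p=tn^{-2/3}$ we have $F\sim tn^{1/3}$ and $\log\theta=-t^2n^{-1/3}+O(n^{-2/3})$. Hence
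\[
n^{1/3}\big(R_n(tn^{-2/3})-c\big)\to v_1/t-ct^2 .
\]
This limit is positive below $t^*=(v_1/c)^{1/3}$ and negative above it. By \eqref{eq:test}, $n^{2/3}p^*\to t^*$. \eproof

\paragraph{Proof of Proposition \ref{prop:mult}} For $\varepsilon<1/9$, the largest of the $s_h$ is $s_3$, so $\tau\le s_3/(\pi_3s_3^2)=9\varepsilon v_2<v_2$.

Use the change of variables from the proof of Theorem \ref{thm:het}, and write $\xi=(\varepsilon^2\beta,\ \ell,\ r\ell/\varepsilon)$ with $u=(\beta,\ell,r)\in(0,\infty)^3$. Let $\rho_h=B(x_h)/(c_hDx_h)$ and $G_{\varepsilon,n}(u)=(\rho_1,\rho_2,\rho_1\rho_3)$. For fixed $\varepsilon$ and $u$ in a compact set, all intensities lie in $(0,1)$ once $n$ is large. By concavity, any such $u$ with $G_{\varepsilon,n}(u)=\mathbf 1=(1,1,1)$ is an equilibrium, and it has $F_3/F_2=r/\varepsilon$.

Put $T=1+2r^2$. As $\varepsilon\to0$, locally uniformly in $u$, we have $\Ex[\xi]\to\ell/2$, $\Ex[\xi^2]\to T\ell^2/2$, and
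\[
\Ex[\xi e^{-\xi_1\xi}]\to\frac\ell2,\qquad
\Ex[\xi e^{-\xi_2\xi}]\to\frac\ell2e^{-\ell^2},\qquad
\varepsilon^{-2}\Ex[\xi e^{-\xi_3\xi}]\to\frac\beta2 .
\]
In the last limit, types 2 and 3 contribute exponentially small terms. By \eqref{eq:uniform}, letting first $n\to\infty$ and then $\varepsilon\to0$ takes $G_{\varepsilon,n}$, locally uniformly at each step, to
\[
G(u)=\Big(\frac{T\ell}\beta,\ Te^{-\ell^2},\ \frac{T^2}{9r}\Big).
\]
The strictly convex function $(1+2r^2)^2-9r$ is positive at $0$, negative at $1/2$, and zero at $1$. So it has a simple root in $(0,1/2)$ and another at $1$. Each gives a solution $u_0$ of $G=\mathbf 1$, with $\ell=\sqrt{\log T}$ and $\beta=T\ell$. At each, the Jacobian $A$ of $G$ is triangular with nonzero diagonal.

Around each $u_0$, take a closed ball in $(0,\infty)^3$ of radius $\eta$ so small that
\[
|u-u_0-A^{-1}(G(u)-\mathbf 1)|\le\eta/2
\]
on it, and that $r<1/2$ on the first ball and $r>3/4$ on the second. For small $\varepsilon$ and then all large $n$, we have $|A^{-1}(G_{\varepsilon,n}-G)|\le\eta/2$ on each ball. The continuous map $u\mapsto u-A^{-1}(G_{\varepsilon,n}(u)-\mathbf 1)$ then sends that ball into itself. Brouwer's theorem gives a solution of $G_{\varepsilon,n}=\mathbf 1$ in each ball. \eproof

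\end{document}
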